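# Sharp Thresholds for the Generic Identifiability of Diagonal-Circulant Products and Leaky ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Products of diagonal and circulant matrices serve as compact replacements for dense layers. Existing theory explains when such a product can represent a given matrix. In this paper, we determine when the product determines its factors. We prove that a generic product of $m$ alternating diagonal and circulant $n\times n$ matrices has a unique factorization, up to scalings, shifts and modulations, for every $m\le n$. For $n\ge4$ this threshold is sharp: at $m=n+1$ there are at least $\lfloor n/2\rfloor!$ inequivalent complex factorizations. For $2\le m\le n$, we show that $m+1$ generic noiseless input-output examples already determine the factors, while $m-1$ do not. Finally, we consider real leaky ReLU networks of width $n\ge4$, with at least two layers and with $k$ diagonal-circulant pairs per layer. Whatever the depth, almost every such network is determined by its function, up to the same kind of symmetries, if and only if $2k<n$.

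## 1 Introduction

A dense layer of width $n$ stores $n^2$ weights, whereas a diagonal or circulant matrix stores $n$. Cheng et al. (2015) used this saving to shrink fully connected layers. Moczulski et al. (2015) proposed to multiply several such matrices, so that the number of factors controls the capacity of the layer.

The theory of these models has concentrated on expressive power. Huhtanen & Perämäki (2015) showed that $2n-1$ factors approximate any matrix. The paper *The Expressive Power of Deep Neural Networks with Circulant Matrices* (Anonymous; see also Araujo et al., 2019) observed that practical models use far fewer. It proved that $4k+1$ factors approximate any matrix of rank $k$ when $k$ divides $n$.

These results say that suitable weights exist. They leave open whether the remaining weights are redundant, and how much data is needed to pin them down. For dense factors the first question has a simple answer: any invertible matrix and its inverse can be inserted between two layers, so the product reveals almost nothing about an individual layer.

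In this paper, we show that generic diagonal-circulant products behave in the opposite way. With up to $n$ factors, the product determines every factor, apart from explicit symmetries. This covers every length at which the model has fewer degrees of freedom than a dense matrix. With one more factor, the number of complex solutions jumps from one to at least $\lfloor n/2\rfloor!$.

We draw two consequences. First, we find the number of noiseless examples needed to identify a generic product of $m\le n$ factors, to within one example. It is $m$ or $m+1$, regardless of the width. Second, we find the exact number of factors per layer up to which almost every diagonal-circulant leaky ReLU network is identifiable, for widths $n\ge4$ and any depth of at least two. These are uniqueness statements, and we do not give an efficient recovery algorithm.

## 2 Related Work

The existence of diagonal-circulant factorizations was studied by Schmid et al. (2000) and Huhtanen & Perämäki (2015). Their unitary version describes phase masks separated by Fourier transforms. López Pastor et al. (2021) and Girouard & Quesada (2025) realize every unitary matrix of even order $n$ with $6n+1$ and $2n+5$ masks respectively. Ye & Lim (2016) proved existence results for Toeplitz factors by computing the rank of the differential of the product map, and Ju & Kim (2026) study factorization lengths for further structures. All these works concern existence.

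Uniqueness is known in other settings. Li et al. (2017) treat bilinear problems such as blind gain calibration. Malgouyres & Landsberg (2019) give general criteria for deep structured products and apply them to linear convolutional networks. Zheng et al. (2023) prove that butterfly products, which have $\log_2 n$ sparse factors, are essentially unique, and recover them efficiently. Halikias & Townsend (2024) count the matrix-vector products needed to recover several kinds of structured matrices. We know of no earlier uniqueness theorem for diagonal-circulant products whose length grows with $n$.

Our proofs borrow three ideas. The first comes from tensor decomposition: two decompositions of a generic point must give the same tangent space (see Chiantini & Ottaviani, 2012). The second is to compute the dimension of a sum of tangent spaces by rescaling coordinates (Draisma, 2008). The third is to recognize the first layer of a piecewise linear network by its flat activation boundaries (Phuong & Lampert, 2020; Rolnick & Kording, 2020). The main new ingredient is Proposition 3, which extracts the first factor from the tangent space by a linear test that works up to the last possible length.

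## 3 Identifying compact deep neural networks built from circulant matrices

### 3.1 Preliminaries on diagonal-circulant products

Let $n\ge2$, index coordinates by $\mathbb Z_n=\{0,\dots,n-1\}$, and put $\omega=e^{2\pi i/n}$. We write $\mathcal D$ and $\mathcal C$ for the algebras of complex diagonal and circulant matrices. They are generated respectively by the modulation $M=\operatorname{diag}(\omega^x)$ and the shift $S$, where $Se_y=e_{y+1}$. Since $MS=\omega SM$, the set

$$\mathcal H=\{\lambda S^aM^b:\lambda\ne0,\ a,b\in\mathbb Z_n\}$$

is a group. Conjugation by an element of $\mathcal H$ preserves both algebras. Conjugation by the discrete Fourier matrix exchanges them and preserves $\mathcal H$.

A *factorization of length $m$* is a tuple $\theta=(B_1,\dots,B_m)$ whose entries lie alternately in $\mathcal D$ and $\mathcal C$. Its *type* consists of its length and the algebra it starts with. We write

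$$\Phi(\theta)=B_1\cdots B_m,\qquad P_j=B_1\cdots B_j,\qquad P_0=I .$$

**Theorem 1** (Huhtanen & Perämäki, 2015). *Products of $2n-1$ alternating circulant and diagonal matrices are dense in $\mathbb C^{n\times n}$.*

Some changes of factors never affect the product. Scalars can be moved between factors. A shift can be passed through a diagonal factor, as in $CDC'=(CS^{-1})(SDS^{-1})(SC')$. A modulation can likewise be passed through a circulant factor.

**Definition 1** (Equivalent factorizations). *Two factorizations of the same type are equivalent if*

$$B'_j=H_{j-1}B_jH_j^{-1}\qquad(1\le j\le m)\tag{1}$$

*for some $H_0,\dots,H_m\in\mathcal H$ with $H_0=H_m=I$.*

An equivalence class is a finite union of orbits of the $(m-1)$-dimensional group of rescalings.

A property holds *generically* if it holds outside the zero set of a nonzero polynomial in the parameters. It then holds for almost every choice of complex factors, of real factors, and of unitary factors.

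### 3.2 Uniqueness of the factors

We ask three questions. Does a product determine its factors? How many examples are needed? What changes when nonlinearities are inserted? Our main theorem answers the first.

**Theorem 2.** *Let $\theta$ be a generic factorization of a given type and length $m$, and let $A=\Phi(\theta)$.*

1. *If $m\le n$, every complex factorization of $A$ of length at most $m$ has the type of $\theta$ and is equivalent to $\theta$.*
2. *If $m=n+1$ and $n\ge4$, the complex factorizations of $A$ of that type form finitely many classes, and at least $\lfloor n/2\rfloor!$ of them.*
3. *If $m\ge n+2$, they form infinitely many classes.*

Only $\theta$ is assumed generic, and the competing factorization is arbitrary. Some assumption on $\theta$ is necessary, since $I=C\cdot I\cdot C^{-1}$ for every invertible circulant $C$.

To explain the proof, let $\mathcal A_j\in\{\mathcal D,\mathcal C\}$ be the algebra containing $B_j$. For invertible factors, the product rule shows that the differential of $\Phi$ at $\theta$ has image $V(\theta)\Phi(\theta)$, where

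$$V(\theta)=\sum_{j=1}^mP_{j-1}\mathcal A_jP_{j-1}^{-1}.$$

Every summand contains $I$, so $\dim V(\theta)\le d_m:=m(n-1)+1$.

**Proposition 3.** *Let $2\le m\le n$, and let $\theta$ be generic among factorizations of length $m$ that start with a circulant matrix. Then $\dim V(\theta)=d_m$ and*

$$V(\theta)\cap\mathcal CM=\mathbb C\cdot B_1MB_1^{-1}.$$

*Moreover, $v\mapsto vY$ is injective on $V(\theta)$ for some $Y\in\mathbb C^{n\times m}$.*

Generically, $V(\theta)$ depends only on the product. The proposition then yields $B_1$ up to a scalar and a shift, and we can remove this factor and repeat. At $m=n$ the test has no slack: $V(\theta)$ has codimension $n-1$, and $\mathcal CM$ has dimension $n$.

The whole matrix is not needed to identify the factors.

**Theorem 4.** *Let $2\le m\le n$. Let a factorization $\theta$ of length $m$ and inputs $x_1,\dots,x_s\in\mathbb C^n$ be jointly generic. Consider the complex factorizations $\theta'$ of the same type with $\Phi(\theta')x_i=\Phi(\theta)x_i$ for all $i$. They form infinitely many classes if $s<m$, finitely many if $s=m$, and exactly one if $s\ge\min(m+1,n)$.*

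For instance, take a generic product of eight factors, of any width $n\ge8$. Every model of the same type that fits nine generic examples exactly has recovered all eight factors up to equivalence. A dense model needs $n$ examples to recover just the product.

### 3.3 Identifiability of deep diagonal-circulant leaky ReLU networks

Araujo et al. (2019) report that deep models train best with several diagonal-circulant pairs between consecutive leaky ReLUs. We now study that architecture.

**Definition 2** (Deep diagonal-circulant leaky ReLU networks). *Fix $0<\alpha<1$ and let $\sigma(z)=\max(z,\alpha z)$ act coordinatewise. A network of width $n$, with $L$ layers and $k\ge1$ pairs per layer, computes*

$$\mathcal N=f_L\circ\dots\circ f_1,\qquad f_l(x)=\sigma(A_lx+b_l).$$

*Here $b_l\in\mathbb R^n$ and $A_l=\Phi(\theta_l)$, where $\theta_l$ is a real factorization of length $2k$ that starts with a diagonal matrix.*

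**Definition 3** (Identifiable networks). *Two networks with the same $n,L,k,\alpha$ are equivalent if there are positive multiples of shifts $G_l=\lambda_lS^{a_l}$, with $G_0=G_L=I$, such that for every $l$:*

- *$b'_l=G_lb_l$;*
- *$\theta'_l$ and $\theta_l$ satisfy (1) for some $H_j\in\mathcal H$ with $H_0=G_l$ and $H_{2k}=G_{l-1}$.*

*A network is identifiable if every network with the same $n,L,k,\alpha$ that computes the same function on $\mathbb R^n$ is equivalent to it.*

Equivalent networks compute the same function, because each $G_l$ commutes with $\sigma$.

**Theorem 5.** *If $2k<n$, then for every $L\ge1$ almost every network is identifiable. If $2k\ge n\ge4$ and $L\ge2$, a nonempty open set of networks is not identifiable.*

The threshold involves only the number of factors in one layer. The total number of factors is unrestricted.

For the plain ReLU, $\alpha=0$, almost-everywhere identifiability fails, since a neuron of the second layer can be inactive on all inputs for an open set of parameters. The following local statement includes that case.

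**Corollary 1.** *Let $2kL\le n$ and $0\le\alpha<1$. For almost all weights and for all biases, the following holds. Let $x$ be an input at which all pre-activations are nonzero, and are positive if $\alpha=0$. Then the Jacobian of $\mathcal N$ at $x$ determines every circulant factor of the network up to scaling, shift and modulation.*

*Proof.* Absorb the slopes of $\sigma$ at $x$ into the leading diagonal factor of each layer. The Jacobian becomes a product of $2kL$ factors, with the circulant factors unchanged. Each of the finitely many slope patterns acts on the weights by an invertible linear map. Hence almost all weights are generic for all patterns at once, and Theorem 2 applies. □

## 4 Conclusions

Generic diagonal-circulant products determine their factors whenever they have fewer degrees of freedom than a dense matrix. About one noiseless example per factor is necessary and sufficient, and uniqueness extends to leaky ReLU networks of any depth with fewer than $n$ factors per layer. We leave open whether exactly $m$ examples suffice in Theorem 4 for all $m<n$, how sensitive the factors are to noise, and whether they can be computed efficiently.

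## References

Anonymous. The expressive power of deep neural networks with circulant matrices. Manuscript under double-blind review.

A. Araujo, B. Negrevergne, Y. Chevaleyre, and J. Atif. Understanding and training deep diagonal circulant neural networks. arXiv:1901.10255, 2019.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

Y. Cheng, F. X. Yu, R. S. Feris, S. Kumar, A. Choudhary, and S.-F. Chang. An exploration of parameter redundancy in deep networks with circulant projections. In *ICCV*, 2015.

L. Chiantini and G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.*, 33, 2012.

J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra*, 212, 2008.

V. Girouard and N. Quesada. Near-optimal decomposition of unitary matrices using phase masks and the discrete Fourier transform. arXiv:2508.20010, 2025.

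D. Halikias and A. Townsend. Structured matrix recovery from matrix-vector products. *Numer. Linear Algebra Appl.*, 31, 2024.

R. Hartshorne. *Algebraic Geometry*. Springer, 1977.

M. Huhtanen and A. Perämäki. Factoring matrices into the product of circulant and diagonal matrices. *J. Fourier Anal. Appl.*, 21, 2015.

J.-H. Ju and T. Kim. Structured matrix factorization length. arXiv:2606.07407, 2026.

Y. Li, K. Lee, and Y. Bresler. Identifiability in bilinear inverse problems with applications to subspace or sparsity-constrained blind gain and phase calibration. *IEEE Trans. Inf. Theory*, 63, 2017.

V. López Pastor, J. Lundeen, and F. Marquardt. Arbitrary optical wave evolution with Fourier transforms and phase masks. *Optics Express*, 29, 2021.

F. Malgouyres and J. Landsberg. Multilinear compressive sensing and an application to convolutional linear networks. *SIAM J. Math. Data Sci.*, 1, 2019.

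M. Moczulski, M. Denil, J. Appleyard, and N. de Freitas. ACDC: A structured efficient linear layer. arXiv:1511.05946, 2015.

M. Phuong and C. H. Lampert. Functional vs. parametric equivalence of ReLU networks. In *ICLR*, 2020.

D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. In *ICML*, 2020.

M. Schmid, R. Steinwandt, J. Müller-Quade, M. Rötteler, and T. Beth. Decomposing a matrix into circulant and diagonal factors. *Linear Algebra Appl.*, 306, 2000.

K. Ye and L.-H. Lim. Every matrix is a product of Toeplitz matrices. *Found. Comput. Math.*, 16, 2016.

L. Zheng, E. Riccietti, and R. Gribonval. Efficient identification of butterfly sparse matrix factorizations. *SIAM J. Math. Data Sci.*, 5, 2023.

## 5 Supplemental Material: Technical Lemmas and Proofs

We use three standard facts about a polynomial map from $\mathbb C^p$ whose differential has maximal rank $d$ (Hartshorne, 1977, Exercises II.3.19 and II.3.22, and Section III.10).

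- **(F1)** Images of constructible sets are constructible. The closure of the whole image is irreducible of dimension $d$, and is smooth outside a proper subvariety.
- **(F2)** The points at which the differential has rank less than $d$ map into a subvariety of dimension less than $d$.
- **(F3)** Every component of a nonempty fibre has dimension at least $p-d$. Equality holds for the fibre through a generic point.

### 5.1 The tangent space

Call a matrix subspace $W$ a *limit* of a family of subspaces if some sequence $W_i$ in the family satisfies $\operatorname{dist}(w,W_i)\to0$ for all $w\in W$. Limits of limits are limits, and a sum of limits is a limit of sums. For large $i$, any fixed linear map has at least the same rank on $W_i$ as on $W$.

We write $e_{xy}$ for the matrix units. The *$b$-th diagonal* consists of the positions $(x,x-b)$, and we regard its entries as a function of the row $x\in\mathbb Z_n$. For an invertible $E\in\mathcal D$ and for $K\in\mathcal C$, let

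$$T(E,K)=E\big(\mathcal C+[K,\mathcal D]\big)E^{-1},\qquad [K,\mathcal D]=\{K\Delta-\Delta K:\Delta\in\mathcal D\}.$$

**Lemma 1.** *Let $n\ge4$ and $R=\{a,a+1\}$. Let $S_R$ be obtained from $S$ by deleting the two entries that have exactly one index in $R$. For every invertible $E\in\mathcal D$, the span of*

$$e_{xy}\ \ (x\in R,\ y\notin R),\qquad ES_RE^{-1},\qquad ES_R^{\mathsf T}E^{-1}$$

*is a limit of spaces $T(\cdot,\cdot)$.*

*Proof.* The family of spaces $T(\cdot,\cdot)$ is stable under conjugation by shifts and by invertible diagonal matrices. We may therefore take $R=\{0,1\}$ and $E=I$.

Let $T_0$ be the space of matrices with entries $\gamma(x-y)+\delta(y)-\delta(x)$, for arbitrary functions $\gamma,\delta$ on $\mathbb Z_n$. We need two properties of $T_0$.

First, the entries in the block $R\times R^c$ can be prescribed freely. List them in the order $(1,2),(0,2),(1,3),(0,3),\dots$. Each involves a variable absent from all earlier ones, namely $\delta(2),\gamma(-2),\delta(3),\gamma(-3),\dots$.

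Second, $T_0$ contains the matrix $Z$ with $Z_{xy}=\mathbf 1[y<x]$, because

$$n\,\mathbf 1[y<x]=\big((y-x)\bmod n\big)-y+x\qquad(0\le x,y<n).$$

The space $T_0$ is stable under transposition and under conjugation by $S$. It thus also contains $Z'=S^2Z^{\mathsf T}S^{-2}$, whose entry $(x,y)$ is $1$ exactly when $x$ precedes $y$ in the order $2,3,\dots,n-1,0,1$. Both $Z$ and $Z'$ vanish on $R\times R^c$.

For $t>1$, let $E_t$ be diagonal, equal to $t^2$ on $R$ and to $1$ elsewhere. Let $K_t$ be circulant, equal to $t$ on the diagonals $\pm1$ and to $1$ elsewhere. Then $T(E_t,K_t)$ is obtained from $T_0$ by multiplying entry $(x,y)$ by the weight

$$w_{xy}=(K_t)_{xy}\,(E_t)_{xx}/(E_t)_{yy}.$$

On $R\times R^c$ the weights are at least $t^2$. Elsewhere they are at most $1$, except at the nonzero positions of $S_R$ and $S_R^{\mathsf T}$, where they equal $t$.

Take an element of $T_0$ that agrees with $e_{xy}$ on $R\times R^c$, apply the weights, and divide by $w_{xy}$. The result tends to $e_{xy}$ as $t\to\infty$. Applying the weights to $Z$ and $Z'$ and dividing by $t$ gives the limits $S_R$ and $S_R^{\mathsf T}$. □

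For $0\le q\le n$ and $r=\lfloor q/2\rfloor$, let $\mathcal W_q$ be the family of spaces

$$\mathcal D+\sum_{j=1}^rT(E_j,K_j),$$

with one further summand $E_{r+1}\mathcal CE_{r+1}^{-1}$ when $q$ is odd. Here the $E_j$ are invertible diagonal matrices and the $K_j$ are circulant.

**Lemma 2.** *Assume $n\ge4$ or $q\le1$. The family $\mathcal W_q$ has a limit $W_*=\mathcal D\oplus\bigoplus_{b\ne0}W_b$ with the following properties. The space $W_b$ is supported on the $b$-th diagonal and is spanned by $q$ functions $g_1,\dots,g_q$ of the row. For each $h\in\{q,q+1,q+2\}$ with $h\le n$, the first $h$ functions in the list*

$$g_1,\ \dots,\ g_q,\ 1,\ \omega^x$$

*are linearly independent on the rows $0,\dots,h-1$.*

*Proof.* Apply Lemma 1 to the $j$-th summand, with $R_j=\{2j-2,2j-1\}$ and a diagonal matrix $\widetilde E_j$ to be chosen. If $q$ is odd, let the entry of $E_{r+1}$ at index $q-1$ tend to infinity, the others being $1$. The last summand then has the span of the $e_{q-1,y}$, $y\ne q-1$, as a limit. Every spanning matrix so obtained is supported on one diagonal, and each diagonal $b\ne0$ receives $q$ of them.

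If $b\ne\pm1$, or if $r=0$, these are the indicator functions of the rows $0,\dots,q-1$. The independence statements hold because $\omega^q\ne\omega^{q+1}$.

If $b=1$, the only change is that, for each $j$, the indicator of row $2j-1$ is replaced by $\widetilde E_jS_{R_j}\widetilde E_j^{-1}$. The $n-2$ nonzero entries of this matrix can be made arbitrary nonzero numbers, since they are ratios of entries of $\widetilde E_j$ along the edges of two disjoint paths. One of them lies in row $2j-1$. Each determinant that we need is a polynomial in these entries. It is a nonzero polynomial, because substituting the missing indicators gives the previous case. Hence it is a nonzero rational function of $\widetilde E_1,\dots,\widetilde E_r$.

The case $b=-1$ is the same, with $S_{R_j}^{\mathsf T}$ and row $2j-2$. A generic choice of the $\widetilde E_j$ makes all these determinants nonzero together. □

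*Proof of Proposition 3.* Put $q=m-2$ and $r=\lfloor q/2\rfloor$. If $q\ge2$ then $n\ge m\ge4$, so Lemma 2 applies.

We first show that $\mathcal C+W$ is a limit of spaces $V(\theta)$ for every $W\in\mathcal W_q$. Take

$$B_1=I,\quad B_2=E_1,\quad B_{2j+1}=I+\varepsilon K_j,\quad B_{2j+2}=E_j^{-1}E_{j+1}\qquad(1\le j\le r).$$

If $m$ is odd, set $B_m=I$. If $m$ is even, set $E_{r+1}=I$. Define $Q_0=I$ and $Q_j=Q_{j-1}(I+\varepsilon E_jK_jE_j^{-1})$. The summands of $V(\theta)$ are:

- $\mathcal C$ at position $1$;
- $Q_j\mathcal DQ_j^{-1}$ at position $2j+2$, for $j\ge0$;
- $Q_{j-1}E_j\mathcal CE_j^{-1}Q_{j-1}^{-1}$ at position $2j+1$, for $j\ge1$.

As $\varepsilon\to0$ we have $Q_j\to I$, and for every $\Delta\in\mathcal D$,

$$\frac{Q_j\Delta Q_j^{-1}-Q_{j-1}\Delta Q_{j-1}^{-1}}{\varepsilon}\longrightarrow E_j[K_j,\Delta]E_j^{-1}.$$

This proves the claim. Consequently $V_*=\mathcal C+W_*$ is a limit of spaces $V(\theta)$.

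On each diagonal, $\mathcal C$ supplies the function $1$ and $\mathcal CM$ supplies the function $\omega^x$. Lemma 2 with $h=m$ gives

$$\dim(V_*+\mathcal CM)=n+m(n-1).$$

The quotient map by $\mathcal CM$ therefore has rank $m(n-1)=d_m-1$ on $V_*$. It has at least this rank on $V(\theta)$ for some $\theta$, and hence for generic $\theta$. On the other hand $\dim V(\theta)\le d_m$, and $V(\theta)\cap\mathcal CM$ contains the nonzero matrix

$$B_1MB_1^{-1}=B_1\,(MB_1^{-1}M^{-1})\,M.$$

The first two assertions follow.

For the last one, let $Y$ have columns $e_0,\dots,e_{m-2}$ and the all-ones vector. Suppose $v\in V_*$ and $Y^{\mathsf T}v=0$. The rows $0,\dots,m-2$ of $v$ vanish, so Lemma 2 with $h=m-1$ shows that $v$ is diagonal. Its column sums vanish too, so $v=0$. Since $\dim V_*=d_m$, the map $v\mapsto Y^{\mathsf T}v$ is injective on $V(\theta)$ for generic $\theta$. Finally, replacing every $B_j$ by its inverse transpose replaces $V(\theta)$ by its transpose and preserves genericity. □

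### 5.2 Uniqueness and its threshold

We prove a slightly stronger form of uniqueness, which is also needed for hidden layers.

**Proposition 6.** *Fix a type of length $m\le n$ and an invertible matrix $G$. For generic $\theta$, every $\theta'$ of the same type with $\Phi(\theta')=\Phi(\theta)G$ satisfies $P'_j\in P_j\mathcal H$ for all $j<m$.*

*Proof.* We use induction on $m$, for both types and all $G$. The case $m=1$ is trivial. Let $m\ge2$. After conjugating by the Fourier matrix, we may assume that $B_1$ is circulant.

Let $\mathcal X$ be the closure of the image of $\Phi$. By Proposition 3 and (F1), it is irreducible of dimension $d_m$. If $\mathcal XG\ne\mathcal X$, then $\Phi(\theta)G\notin\mathcal X$ for generic $\theta$, and there is nothing to prove. Assume $\mathcal XG=\mathcal X$.

By (F1) and (F2), some proper subvariety $\mathcal X_0\subset\mathcal X$ contains the non-smooth points of $\mathcal X$, its non-invertible matrices, and the images of all points where the differential has rank less than $d_m$. For generic $\theta$, neither $A=\Phi(\theta)$ nor $AG$ lies in $\mathcal X_0$. So for *every* $\theta'$ with product $AG$,

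$$V(\theta')\,AG=T_{AG}\mathcal X=(T_A\mathcal X)\,G=V(\theta)\,AG,$$

where $T_A\mathcal X$ is the tangent space at $A$. Thus $V(\theta')=V(\theta)$.

The matrix $B'_1MB_1'^{-1}$ lies in $V(\theta')\cap\mathcal CM$. By Proposition 3 it equals $\mu B_1MB_1^{-1}$ for some scalar $\mu$. The circulant matrix $H=B_1^{-1}B'_1=\sum_ah_aS^a$ then satisfies $HM=\mu MH$. This says $h_a(\omega^{-a}-\mu)=0$ for all $a$, so $H=\lambda S^a$ for a single $a$. The case $m=2$ follows.

For $m\ge3$, consider

$$\eta=(B_2,\dots,B_m),\qquad \eta'=(HB'_2H^{-1},\,HB'_3,\,B'_4,\dots,B'_m).$$

They have the same type, $\eta$ is generic, and $\Phi(\eta')=\Phi(\eta)G$. The prefix products of $\eta$ are $B_1^{-1}P_j$ for $j\ge2$. Those of $\eta'$ are $B_1^{-1}P'_2H^{-1}$ and $B_1^{-1}P'_j$ for $j\ge3$. The induction hypothesis completes the proof. □

*Proof of Theorem 2.* **Part 1.** For a competitor of the same type, apply Proposition 6 with $G=I$. It gives $P'_j=P_jH_j^{-1}$ with $H_j\in\mathcal H$ and $H_0=H_m=I$, which is (1).

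A generic point of $\mathcal X$ has no shorter factorization, since shorter products form a set of dimension at most $d_{m-1}<d_m$. It remains to exclude the opposite type of length $m$. If the variety of such products contained $\mathcal X$, the two would be equal, being irreducible of the same dimension. Then $\mathcal X$ would be stable under left multiplication by both $\mathcal C$ and $\mathcal D$. Theorem 1 would give $\mathcal X=\mathbb C^{n\times n}$, contradicting $d_m<n^2$.

**Part 2.** By Fourier conjugation it suffices to treat one type. Let $r=\lfloor n/2\rfloor$. We use the following parameters $p$:

- invertible diagonal matrices $E_1,\dots,E_r$ with first entry $1$;
- circulant matrices $K_0,K_1,\dots,K_r$ with zero main diagonal, where $K_0=0$ if $n$ is even;
- a diagonal matrix $\Delta$.

There are $n^2$ scalar parameters in all. Consider the factorization

$$\big(I+\varepsilon K_0,\ E_1,\ I+\varepsilon K_1,\ E_1^{-1}E_2,\ \dots,\ I+\varepsilon K_r,\ E_r^{-1}(I+\varepsilon\Delta)\big),\tag{2}$$

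with the first factor omitted if $n$ is even. It has length $n+1$. Its product is $I+\varepsilon\Psi_\varepsilon(p)$, where $\Psi$ is analytic in $(\varepsilon,p)$ and

$$\Psi_0(p)=K_0+\Delta+\sum_{j=1}^rE_jK_jE_j^{-1}.$$

The image of the differential of $\Psi_0$ is $\mathcal D+\sum_jT(E_j,K_j)$, with $\mathcal C$ added if $n$ is odd. Our normalizations of $E_j$ and $K_j$ do not restrict these spaces. By Lemma 2 with $q=2r$ and $h=n$, the differential is invertible for some $p$, and hence for generic $p$. Choose such a $p$ to be real, with the $E_j$ positive and pairwise distinct.

The map $\Psi_0$ is invariant under permutations of the pairs $(E_j,K_j)$. By the implicit function theorem, for $(\varepsilon,U)$ near $(0,\Psi_0(p))$, the equation $\Psi_\varepsilon(p')=U$ has a solution near each of the $r!$ permuted copies of $p$. These solutions are real when $\varepsilon$ and $U$ are real.

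In the solution attached to a permutation $\pi$, the prefix of (2) that ends with the $j$-th diagonal factor is close to $E_{\pi(j)}$. For $i\ne j$ the matrix $E_i^{-1}E_j$ is positive, diagonal and not scalar, so it lies outside the closed subgroup $\mathcal H$ of $GL_n(\mathbb C)$. In a small enough neighbourhood, the $r!$ factorizations are therefore pairwise inequivalent.

Fix a small real $\varepsilon\ne0$. The matrices $I+\varepsilon U$ fill an open set. The set of matrices with $r!$ inequivalent factorizations is constructible and has nonempty interior, so it contains a generic matrix. In particular $\Phi$ has maximal rank $n^2$, and the lower bound holds for generic $\theta$. By (F3), a generic fibre has dimension $mn-n^2=m-1$. It is a union of rescaling orbits of that same dimension, so there are finitely many of them.

**Part 3.** By (F3), fibres have dimension at least $mn-n^2>m-1$, whereas each class has dimension at most $m-1$. □

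*Proof of Theorem 4.* If $s<m$, the solution set has dimension at least $mn-sn\ge n>m-1$. It therefore contains infinitely many classes.

Let $s=m$ and $X=[x_1,\dots,x_m]$. By Fourier conjugation, assume that $B_1$ is circulant. The differential of $(\theta,X)\mapsto(X,\Phi(\theta)X)$ has rank $nm+\dim\big(V(\theta)\Phi(\theta)X\big)$. By Proposition 3, this reaches its largest possible value $nm+d_m$ at $X=\Phi(\theta)^{-1}Y$. By (F3), a generic fibre has dimension $mn-d_m=m-1$. All factors on this fibre are nonzero, since $\Phi(\theta)X\ne0$. Its rescaling orbits thus have dimension $m-1$, and there are finitely many.

Hence only finitely many products $A'$ agree with $A=\Phi(\theta)$ on $x_1,\dots,x_m$. An input $x_{m+1}$ outside the finitely many proper subspaces $\ker(A'-A)$, $A'\ne A$, excludes all but $A$. Theorem 2 then leaves one class. The set of $(\theta,X,x_{m+1})$ for which uniqueness fails is constructible and, by Fubini's theorem, has measure zero. It is therefore contained in a proper subvariety.

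If $s\ge n$, generic inputs span $\mathbb C^n$ and Theorem 2 applies directly. □

### 5.3 Networks

A *monomial* matrix is an invertible diagonal matrix times a permutation matrix. The next lemma shows that a generic structured layer does not tolerate arbitrary relabelling or rescaling of neurons.

**Lemma 3.** *Let $2k<n$, and let $\theta$ be generic of length $2k$, starting with a diagonal matrix. Suppose that $\Phi(\theta')=G\Phi(\theta)\Delta$, where $\theta'$ has the same type, $G$ is monomial, and $\Delta$ is invertible and diagonal. Then $G$ is a diagonal matrix times a power of $S$, and $\Delta\in\mathcal H$.*

*Proof.* Consider factorizations of length $2k+1\le n$ that start and end with a diagonal matrix. Transposing the factors and reversing their order preserves this type.

Let $\eta$ be generic of this type, and suppose that $\Phi(\eta')=\Pi\Phi(\eta)$ for a permutation matrix $\Pi$. Transpose this identity and apply Proposition 6 with the fixed matrix $\Pi^{\mathsf T}$. There are finitely many permutations, so one genericity condition serves for all of them. Comparing last factors gives $HD'=D\Pi^{\mathsf T}$, with $H\in\mathcal H$ and with $D,D'$ invertible and diagonal. Hence $\Pi$ is a power of $S$.

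Since $\theta$ is generic, there is an invertible diagonal $\Delta_0$ such that this conclusion and Theorem 2 both hold for $\eta=(\theta,\Delta_0)$. By assumption,

$$G\,\Phi(\theta,\Delta_0)=\Phi(\theta',\Delta^{-1}\Delta_0).$$

Absorbing the diagonal part of $G$ into $B'_1$ shows that its permutation part is some $S^a$. Now replace $B'_1$ and $B'_2$ by $G^{-1}B'_1S^a$ and $S^{-a}B'_2$. This gives a factorization of $\Phi(\theta,\Delta_0)$ whose last factor is $\Delta^{-1}\Delta_0$. By Theorem 2 that factor lies in $\mathcal H\Delta_0$, so $\Delta\in\mathcal H$. □

A *tail* of a network is a subnetwork $f_L\circ\dots\circ f_l$. A *pattern* $\tau$ assigns a slope $1$ or $\alpha$ to each neuron. If $\sigma$ is replaced by these slopes, the pre-activation of a neuron $u$ becomes an affine function of the input of the tail. When the $A_l$ are invertible, its zero set is a hyperplane $Z_{u,\tau}$.

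Call a network *regular* if the following two conditions hold.

- **(R1)** Every $A_l$ is invertible and has no zero entry.
- **(R2)** In every tail, $Z_{u,\tau}=Z_{u',\tau'}$ implies $u=u'$. Unless $u$ is in the first layer of the tail, it also implies that $\tau$ and $\tau'$ agree on the layer preceding $u$.

**Lemma 4.** *Almost every network is regular. If two regular networks with the same $n,L,k,\alpha$ compute the same function, there are nonnegative monomial matrices $G_l$, with $G_0=G_L=I$, such that $A'_l=G_lA_lG_{l-1}^{-1}$ and $b'_l=G_lb_l$.*

*Proof.* Condition (R1) is generic. It holds, for example, when each layer has one invertible circulant factor without zero entries and all its other factors equal $I$.

Fix weights satisfying (R1). The affine function defining $Z_{u,\tau}$ is a linear form in the input and the biases together. For almost all biases, two such hyperplanes coincide only if the two linear forms are proportional. The form of $u=(l,i)$ has coefficient $1$ on the bias of $u$, and involves no other bias of layer $l$ or later. Proportionality therefore forces $u=u'$ and equality of the forms. The coefficient of $(b_{l-1})_j$ is $(A_l)_{ij}\tau_{l-1,j}$, so the patterns agree on layer $l-1$. This proves (R2).

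Now let $\mathcal N$ be regular. Every layer is a piecewise affine homeomorphism of $\mathbb R^n$. The zero set $\Sigma_u$ of the true pre-activation of $u$ is thus closed and homeomorphic to $\mathbb R^{n-1}$. It is contained in the union of the $Z_{u,\tau}$. By (R2), distinct sets $\Sigma_u$ meet in dimension at most $n-2$.

At a point of $\Sigma_u$ lying on no other $\Sigma_{u'}$, passing from the positive to the negative side multiplies the Jacobian determinant of $\mathcal N$ by $\alpha$. So $\bigcup_u\Sigma_u$ is exactly the set where $\mathcal N$ is not locally affine.

We claim that the only hyperplanes in this set are those of the first layer. Let $Z$ be a hyperplane contained in it. By (R2), only one $\Sigma_u$ can meet $Z$ in dimension $n-1$, so $Z\subset\Sigma_u$. By invariance of domain, $Z$ is open as well as closed in the connected set $\Sigma_u$. Hence $Z=\Sigma_u$.

Suppose that $u=(l,i)$ with $l\ge2$. At each point of $Z$ lying on no other $\Sigma_{u'}$, the local pattern $\tau$ satisfies $Z_{u,\tau}=Z$. By (R2), the signs in layer $l-1$ are then constant on a dense subset of $\Sigma_u$. But $f_{l-1}\circ\dots\circ f_1$ maps $\Sigma_u$ homeomorphically onto $\{h:(A_lh+b_l)_i=0\}$. By (R1), every coordinate of $h$ takes both signs on this hyperplane. This contradiction proves the claim.

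The function therefore determines the first-layer hyperplanes, and the jump of the determinant gives their orientations. So $A'_1=G_1A_1$ and $b'_1=G_1b_1$ for a nonnegative monomial $G_1$, and $f'_1=G_1f_1$. Cancel the bijection $f_1$ and absorb $G_1$ into $A'_2$. This preserves (R1) and (R2), which were all that we used, so we can repeat the argument on the tails. Equality of the outputs finally gives $G_L=I$. □

*Proof of Theorem 5.* **Identifiability.** Let $2k<n$. Let $\mathcal G$ be the set of regular networks in which every $\theta_l$ is generic in the sense of Theorem 2 and Lemma 3. This set has full measure.

First suppose that $\mathcal N\in\mathcal G$ and a regular network $\mathcal N'$ compute the same function. Take the matrices $G_l$ from Lemma 4. Suppose inductively that $G_{l-1}^{-1}=\Delta S^a$ with $\Delta$ positive and diagonal, as is true for $l=1$. Then

$$A'_lS^{-a}=G_lA_l\Delta .$$

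The left side is a product of the required type, because its last factor is circulant. By Lemma 3, $G_l$ is a diagonal matrix times a shift, which continues the induction. Moreover $\Delta\in\mathcal H$, and a positive diagonal element of $\mathcal H$ is scalar. Together with $G_L=I$, this shows that every $G_l$ is a positive multiple of a shift.

In $\theta'_l$, replace $B'_1$ by $G_l^{-1}B'_1G_l$, multiply the second factor on the left by $G_l^{-1}$, and multiply the last factor on the right by $G_{l-1}$. We obtain a factorization of $A_l$, which is equivalent to $\theta_l$ by Theorem 2. Hence the two networks are equivalent.

It remains to exclude irregular competitors. We count dimensions of semialgebraic sets (Bochnak et al., 1998). The set $\mathcal I$ of irregular networks is semialgebraic and has measure zero, so it has less than full dimension. Let $\mathcal R\subset\mathcal G\times\mathcal I$ consist of the pairs that compute the same function. It is semialgebraic by quantifier elimination. Put $g=2kL-1$.

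For a fixed $\mathcal N'\in\mathcal I$, all its partners in $\mathcal G$ are equivalent to one another, by the preceding argument. They thus form a set of dimension at most $g$, and $\dim\mathcal R\le\dim\mathcal I+g$.

Conversely, suppose that $\mathcal N\in\mathcal G$ has a partner $\mathcal N'\in\mathcal I$. Since $\mathcal N'$ computes a bijection, its factors are invertible. Its positive rescalings, obtained by taking all the matrices in Definition 3 to be positive scalars, form a $g$-dimensional set of irregular partners. The projection of $\mathcal R$ to $\mathcal G$ therefore has dimension at most $\dim\mathcal R-g\le\dim\mathcal I$. It has measure zero, and every network of $\mathcal G$ outside it is identifiable.

**Sharpness.** Let $2k\ge n\ge4$ and $L\ge2$. We work with networks whose matrices $A_l$ are invertible. If two equivalent networks have the same matrices $A_l$, then all $G_l=I$. So replacing one $\theta_l$ by an inequivalent real factorization of $A_l$ gives an inequivalent network with the same function.

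Suppose $2k\ge n+2$. Near a generic real $\theta_l$, the constant rank theorem gives a real fibre of dimension at least $2kn-n^2>2k-1$. Such a replacement therefore exists.

Suppose $2k=n+1$. The real solutions (2) give a nonempty open set of real matrices with two inequivalent real factorizations. After transposition they have the required type. The preimage of this set under $\Phi$ is open and nonempty, and each of its points admits a replacement.

Finally, suppose $2k=n$. In (2), choose two permutations with different values at $r$. They give a nonempty open set $\mathcal O$ of real matrices, each having two real factorizations of length $2k+1$ whose last factors are positive and not proportional. The set of $\theta$ such that $\Phi(\theta)\Delta\in\mathcal O$ for some positive diagonal $\Delta$ is open and nonempty.

For $\theta_2$ in this set, we can write $\Phi(\theta_2)\Delta=\Phi(\theta'_2)\Delta'$ with $G=\Delta'\Delta^{-1}$ positive, diagonal and not scalar. Replace $\theta_2$ by $\theta'_2$, and multiply $b_1$ and the leading diagonal factor of $\theta_1$ by $G$. The function is unchanged, because $G$ commutes with $\sigma$. The networks are inequivalent, because $A'_1A_1^{-1}=G$ is not a multiple of a shift. □
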